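# Minimax rates for log-concave error densities in regression with many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the error density in a linear model with $n$ observations, $p$ parameters and a fixed design. The errors are independent with a common log-concave density and mean zero. Suppose that $p\le\gamma n$ for a fixed $\gamma<1/2$, and that the product of variance and Fisher information is at most a fixed $K\ge2$. We determine the minimax $L^1$ risk in the least favorable design up to constant factors. It is of order $n^{-2/5}$ precisely when $p=O(n^{3/5})$, and of order $(\log\log n)^{-2}$ when $p$ is proportional to $n$. One formula covers these and all intermediate cases. In the proportional case the rate is the same without the bound on the Fisher information. The joint maximum likelihood estimator misses the worst-case rate whenever $p/n^{3/5}\to\infty$. Finally, if the errors need not be log-concave, no procedure estimates their log-concave approximation consistently in all designs unless $p/n\to0$.

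## 1. Introduction

Log-concave densities are an attractive model for regression errors, because they allow for skewness and can be fitted without a smoothing parameter. From a direct sample of size $n$ such a density can be estimated at the rate $n^{-2/5}$ in Hellinger distance; see Doss and Wellner (2016) and Kim and Samworth (2016). In regression the errors are not observed. Instead one sees
$$Y=\mu+\varepsilon\in\mathbb R^n,$$
where $\mu$ is an unknown point in a given $p$-dimensional linear space $V$ containing the constant vectors, and $\varepsilon_1,\dots,\varepsilon_n$ are independent with density $f$ and mean zero. We call $V$ the design.

Dümbgen, Samworth and Schuhmacher (2011), referred to as [DSS], maximize the likelihood jointly in $\mu$ and a log-concave $f$. Their Theorems 3.6 and 3.7 show that the fitted density is consistent in $L^1$ if $p/n\to0$, with no other condition on the design. The aim of this paper is to find out how far such a design-free guarantee can be improved, by any estimator.

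A heuristic example indicates the difficulty. Consider a one-way layout with groups of size $s=n/p$, and let $\chi_f$ be the characteristic function of $f$. The differences within a group reveal $\chi_f(t_1)\cdots\chi_f(t_s)$ only for $t_1+\dots+t_s=0$. So a high frequency $t$ in one coordinate has to be balanced by the others, which damps it by a factor of about $|\chi_f(t/s)|^s$. For Gaussian errors this is $\exp(-t^2/(2s))$. But we shall construct log-concave densities for which it is as small as $\exp(-cse^{c|t|/s})$ when $|t|\gg s$. In Section 2 we turn these two obstructions into a lower bound and show that, for bounded Fisher information, no design is worse. Section 3 draws the consequences for the estimator of [DSS] and for their condition $p/n\to0$.

That many parameters distort a fitted error law has been known since Neyman and Scott (1948). Portnoy (1986) and Mammen (1996) analyze the bias of the residual empirical process, McCullagh and Pregibon (1987) estimate cumulants of low order without bias, and El Karoui and Purdom (2018) deconvolve residuals in random designs. Identification of the error law from differences or residuals is treated by Kotlarski (1967) and Kakocian (1979). For deconvolution with repeated measurements see Li and Vuong (1998), Delaigle, Hall and Meister (2008) and Capitao-Miniconi, Gassiat and Lehéricy (2024). Recent work on regression with an unknown error law, such as Compton and Schramm (2026), is concerned with the coefficients. We know of no earlier matching upper and lower bounds for the error density over all fixed designs.

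The proofs are collected in Section 4.

## 2. Minimax rates for the error density

Let $\mathcal F$ be the family of log-concave densities on $\mathbb R$ with mean zero. Write $\sigma_f^2$ for the variance and $I(f)=\int (f')^2/f$ for the Fisher information, with $I(f)=\infty$ unless $f$ is absolutely continuous. For $2\le K\le\infty$ let
$$\mathcal F_K:=\{f\in\mathcal F:\sigma_f^2I(f)\le K\}.$$
Thus $\mathcal F_2$ contains the centered Gaussian, logistic and Laplace densities, while $\mathcal F_\infty=\mathcal F$. We study
$$R_K(n,p):=\sup_V\ \inf_{\hat f}\ \sup_{\mu\in V,\,f\in\mathcal F_K}\mathbb E\|\hat f-f\|_1,$$
where $V$ runs through all designs of dimension $p$ and $\hat f$ through all estimators.

Fix $\gamma\in(0,1/2)$. The letters $c,C$ denote positive constants that may change from line to line and depend at most on $\gamma$ and $K$. We write $a\asymp b$ if $cb\le a\le Cb$.

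### 2.1. Bounded Fisher information

Define
$$s:=\frac np,\qquad L:=\log\Big(e+\frac{p^5}{n^3}\Big),\qquad \omega:=s\log\big(1+\sqrt{L/s}\,\big),\qquad \rho(n,p):=n^{-2/5}+\omega^{-2}.$$

**Theorem 2.1.** *Let $2\le K<\infty$. For all $1\le p\le\gamma n$,*
$$R_K(n,p)\asymp\rho(n,p).$$
*The lower bound holds in the one-way layout with group sizes $\lfloor s\rfloor$ and $\lceil s\rceil$. The upper bound is achieved by an estimator that does not depend on $K$.*

**Remark 2.2 (Three regimes).** Explicitly,
$$\rho(n,p)\asymp\begin{cases}
n^{-2/5},& p\le n^{3/5},\\[6pt]
\dfrac{p/n}{\log(e+p^5/n^3)},& n^{3/5}\le p\le n/\log n,\\[10pt]
\Big(\dfrac{p/n}{\log(e+(p/n)\log n)}\Big)^2,& n/\log n\le p\le\gamma n.
\end{cases}$$
So the rate for directly observed errors is retained if and only if $p=O(n^{3/5})$.

**Remark 2.3 (The restriction $\gamma<1/2$).** If $p\ge n/2$, there is a one-way layout with groups of size at most two. Its residuals have the same law under $f$ and $f(-\,\cdot)$. Since $\mathcal F_2$ contains asymmetric densities (Lemma 4.6), Lemma 4.5 shows that $R_K(n,p)\ge c$.

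### 2.2. Arbitrary log-concave densities

**Theorem 2.4.** *For all $1\le p\le\gamma n$,*
$$c\,\rho(n,p)\le R_\infty(n,p)\le C\min\big\{\rho(n,p)^{1/2},\,(\log\log n)^{-2}\big\}.$$
*In particular, $R_\infty(n,p)$ is of exact order $(\log\log n)^{-2}$ if $p/n$ stays in a compact subset of $(0,1/2)$.*

For $p=o(n)$ we do not determine the exact order of $R_\infty(n,p)$.

The doubly logarithmic bound rests on a stability property of log-concave densities. Let $\mathcal F_*:=\{f\in\mathcal F:1/2\le\sigma_f\le2\}$. This family has a common envelope $Ce^{-c|x|}$ [Kim and Samworth (2016)]. With $\beta_0:=(1+2\gamma)/(3-2\gamma)<1$ we may therefore fix $r\in(0,1)$ such that $4(e^{6r^2}-1)\le1-\beta_0$ and, for all $f\in\mathcal F_*$,
$$f(x)\le Ce^{-10r|x|},\qquad |\log\chi_f(z)|\le3|z|^2\quad\text{for complex }|z|\le4r.\tag{1}$$
Write $[h]:=\sup_{|z|\le r}|h(z)|$.

**Theorem 2.5.** *If $f,g\in\mathcal F_*$ and $[\chi_f-\chi_g]\le\exp(-e^T)$ with $T\ge1$, then $\|f-g\|_1\le CT^{-2}$.*

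Since the densities may jump, a direct smoothing argument gives only $T^{-1}$. The gain arises because a steep edge forces a light tail, and hence a wider domain of analyticity for $\chi_f$.

### 2.3. An optimal estimator

Ordinary residuals may depend strongly on single foreign errors. We avoid this with a variant of the reweighting lemma of Cohen et al. (2015). Put $\alpha:=(1+2\gamma)p/(4\gamma n)<1/2$.

**Lemma 2.6.** *There are a diagonal matrix $W$ with entries $w_j\in[0,1]$ and a symmetric matrix $H$ with eigenvalues in $[0,1]$ such that $H_{jj}\le\alpha$ and*
$$u_j:=W(\mathrm{Id}-H)e_j\in V^\perp\quad\text{for all }j.$$
*Moreover, $A:=\{k:w_k=1\}$ has at least $n-p/\alpha\ge cn$ elements.*

For $k\in A$ write $u_k/(1-H_{kk})=e_k+b_k$. Then $b_{kk}=0$ and $b_{kj}=-w_jH_{kj}/(1-H_{kk})$ for $j\ne k$. Let $B$ be the matrix with rows $b_k$, and let $\beta:=\alpha/(1-\alpha)\le\min(\beta_0,C/s)$. From $|H_{kj}|\le\alpha$ and $\sum_{j\ne k}H_{kj}^2\le H_{kk}(1-H_{kk})$ we obtain
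$$|b_{kj}|\le\beta,\qquad\sum_jb_{kj}^2\le\beta,\qquad\sum_kb_{kj}^2\le\beta,\qquad\|B\|_{\rm op}\le2.\tag{2}$$
The contrasts
$$S_k:=\langle e_k+b_k,Y\rangle=\varepsilon_k+\langle b_k,\varepsilon\rangle$$
are free of $\mu$. We write "ave" for the average over $k\in A$, and $N_g(d):=\prod_j\chi_g(d_j)$ for a vector $d$.

Suppose for now that $f\in\mathcal F_*$. The constants $c_1,c_2,\Lambda_0,c_3$ below are chosen, in this order, in Section 4.

*Step 1: a pilot estimator.* Let
$$\hat\Psi(z):=\operatorname{ave}e^{izS_k},\qquad\Psi_g(z):=\operatorname{ave}\chi_g(z)N_g(zb_k).$$
Choose $g\in\mathcal F_*$ minimizing $[\hat\Psi-\Psi_g]$ up to $1/n$. Here and in Step 3, a search through a countable dense subset makes the choice measurable.

*Step 2: high frequencies.* Let $\Lambda:=L/s$. If $\Lambda\le\Lambda_0$, put $\Omega:=c_3\min(n^{1/5},\sqrt{sL})$ and
$$\tilde\chi(t):=\operatorname{ave}\frac{e^{itS_k}}{N_g(tb_k)},\qquad|t|\le\Omega.\tag{3}$$

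If $\Lambda>\Lambda_0$, put $T:=c_2\log\Lambda$ and $\Omega:=sT$. Now the denominators in (3) may have zeros of high order, so we perturb the frequencies within $V^\perp$. Let $\xi$ be uniform on $[-1,1]^n$ and $\tau:=c_1T^{-2}$. For $|t|\le\Omega$ define
$$J_k:=\{j:|tb_{kj}|>r/2\},\qquad y_k:=\tau\sum_{j\in J_k}\xi_ju_j,$$
$$z_k:=y_k+(t-y_{kk})(e_k+b_k)=:te_k+d_k.$$
Then $z_k\in V^\perp$ and $d_{kk}=0$. Set
$$\tilde\chi(t):=\operatorname{ave}\frac{\mathbb E_\xi\big(e^{i\langle z_k,Y\rangle}\,\overline{N_g(d_k)}\big)}{\mathbb E_\xi|N_g(d_k)|^2}.\tag{4}$$

*Step 3: inversion.* Let $\kappa$ be the probability density proportional to $(\sin(x/4)/x)^4$, and $\kappa_\Omega(x):=\Omega\kappa(\Omega x)$. Note that $\kappa$ has finite variance and $\chi_\kappa$ vanishes outside $[-1,1]$. Put
$$\tilde f(x):=\frac{1\{|x|\le\Omega\}}{2\pi}\int e^{-itx}\chi_\kappa(t/\Omega)\tilde\chi(t)\,dt,$$
and let $\hat f\in\mathcal F_*$ minimize $\|\hat f-\tilde f\|_1$ up to $1/n$.

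For general $f$, let $\hat\sigma^2$ be the residual sum of squares divided by $n-p$, and let $\tilde\sigma$ be the power of two closest to $\hat\sigma$ on the logarithmic scale. We apply Steps 1–3 to $Y/\tilde\sigma$ and scale back. We make no claim about the cost of computing this estimator.

## 3. Applications to maximum likelihood estimation

### 3.1. Suboptimality

Let $\hat f_{\rm ML}$ be any joint maximum likelihood estimator of [DSS], normalized to have mean zero, and let $\phi$ be the standard Gaussian density.

**Theorem 3.1.** *Let $p\le n/2$, $V=\{v:v_p=\dots=v_n\}$ and $f=\phi$. Then*
$$\mathbb E\|\hat f_{\rm ML}-\phi\|_1\ge c\,p/n-Cn^{-1/2}.$$

By concavity of the logarithm, $\omega^2/s\ge\log^2(1+\sqrt L)$. Hence $\rho(n,p)=o(p/n)$ whenever $p/n^{3/5}\to\infty$. In this range, with $p\le\gamma n$ and $K<\infty$, the worst-case risk of $\hat f_{\rm ML}$ exceeds $R_K(n,p)$ by an unbounded factor. The factor is at least of order $\log n$ if $p=\lfloor n^a\rfloor$ with $3/5<a<1$.

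### 3.2. Misspecified errors

The consistency theorem of [DSS] covers every nondegenerate error distribution $Q$ with mean zero. The target is then the log-concave approximation $f(\cdot|Q)$, the unique log-concave density maximizing $\int\log f\,dQ$. In this generality their condition cannot be relaxed.

**Theorem 3.2.** *For every $m\in\mathbb N$ there are distributions $Q_+,Q_-$ with mean zero, smooth densities and finite moments of all orders such that $f(\cdot|Q_+)\ne f(\cdot|Q_-)$, while the least squares residuals have the same law under $Q_+$ and $Q_-$ in every one-way layout with groups of size at most $m$.*

*Consequently, if $\limsup p_n/n>0$, there are designs $V_n$ of dimension $p_n$ in which no estimator of $f(\cdot|Q)$ is consistent for all $Q$ and all sequences $\mu_n\in V_n$.*

Band-limited densities are a classical source of such ambiguities [see Yellott and Iverson (1992)]. The point here is that the ambiguity survives log-concave approximation.

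## 4. Proofs

We use the following standard facts about $f\in\mathcal F_*$. Its distribution and survival functions are log-concave, both are at least $1/e$ at zero, and $f(0)\ge c$ [Lovász and Vempala (2007)]. Moreover, the Poincaré inequality
$$\operatorname{Var}G(\varepsilon)\le C\,\mathbb E\|\nabla G(\varepsilon)\|^2$$
holds for smooth $G$, by Bobkov (1999) and tensorization. Note also that $L\le3\log n$.

**Proof of Lemma 2.6.** Let the columns of $X$ be a basis of $V$. For $\eta>0$ and $\theta\in[0,\infty)^n$ put
$$W:=\operatorname{diag}(e^{-\theta_j/2}),\qquad H:=WX(X^\top W^2X+\eta\,\mathrm{Id})^{-1}X^\top W.$$
The function $\log\det(X^\top W^2X+\eta\,\mathrm{Id})+\alpha\sum_j\theta_j$ is coercive with partial derivatives $\alpha-H_{jj}$. At a minimizer, $H_{jj}\le\alpha$, with equality if $\theta_j>0$. Since $\operatorname{tr}H\le p$, at most $p/\alpha$ weights differ from one. The singular value decomposition of $WX$ gives $\|(\mathrm{Id}-H)WX\|_{\rm op}\le\sqrt\eta$. Any limit point of $(W,H)$ as $\eta\downarrow0$ has the required properties. ∎

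For the upper bounds we need four lemmas. Put
$$\Gamma_f(u):=\int\big(\sqrt{f(x+u)}-\sqrt{f(x-u)}\big)^2dx.$$

**Lemma 4.1.** *For $f\in\mathcal F$ and $\Omega>0$,*
$$\|f*\kappa_\Omega-f\|_1\le\int\Gamma_f(u/\Omega)\kappa(u)\,du,\qquad\Gamma_f(u)\le\min\{u^2I(f),\,4|u|\sup f\}.$$

**Proof.** By log-concavity, $f(x+u)+f(x-u)-2f(x)$ is bounded above by the integrand of $\Gamma_f(u)$. It integrates to zero, so its $L^1$ norm is at most $2\Gamma_f(u)$. Symmetry of $\kappa$ gives the first claim. The second follows from $\|(\sqrt f)'\|_2^2=I(f)/4$, and from $\Gamma_f(u)\le\|f(\cdot+2u)-f\|_1$ together with unimodality. ∎

**Lemma 4.2.** *(a) Let $h$ be analytic with $|h|\le M$ on the strip $-r<\operatorname{Im}z<b$, where $b\ge r$. Suppose that $|h(z)|\le\eta M$ for $|z|<r$, with $\eta\le1$. Then for real $t$,*
$$|h(t)|\le M\eta^{\theta(t)},\qquad\theta(t):=\tfrac14(r/b)^2e^{-\pi|t|/b}.$$
*(b) For $f\in\mathcal F_*$ and $T\ge1$, $\ \int_{-T}^T\big|\log|\chi_f(t)|\big|\,dt\le e^{CT}$.*

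**Proof.** (a) Let $\vartheta:=\pi r/(r+b)$ and $\zeta:=\exp(\pi(z+ir)/(r+b))$. Then $m(z):=(\zeta-e^{i\vartheta})/(\zeta-e^{-i\vartheta})$ maps the strip conformally onto the unit disc, with $m(0)=0$. The Schwarz lemma gives $|z/(z+2ir)|\le|m(z)|$, so $|m(z)|<1/3$ implies $|z|<r$. For real $z=t$,
$$1-|m(t)|^2\ge\frac{4|\zeta|\sin^2\vartheta}{(1+|\zeta|)^2}\ge(r/b)^2e^{-\pi|t|/b}.$$
The three-circles theorem for $h\circ m^{-1}$ yields the bound with exponent $\min\{1,\log(1/|m(t)|)/\log3\}$, which is at least $(1-|m(t)|^2)/4$.

(b) We have $|\chi_f|\le C$ on $0\le\operatorname{Im}z\le2r$, and $\chi_f(ir)\ge1$ by Jensen's inequality. Subharmonicity gives
$$0\le\log\chi_f(ir)\le C+\int\frac{\log|\chi_f(t)|}{4r\cosh(\pi t/(2r))}\,dt.$$
The integrand is nonpositive, and the claim follows. ∎

**Lemma 4.3.** *For $f\in\mathcal F_*$, $|\operatorname{Im}z|\le2r$ and constants $|a_k|\le1$,*
$$\operatorname{Var}\big(\operatorname{ave}a_ke^{izS_k}\big)\le C(1+|z|^2/s)/n.$$

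**Proof.** Let $Z_k:=\langle b_k,\varepsilon\rangle$. By (1) and (2), $\mathbb E|e^{izZ}|^2\le C$ for $Z=Z_k$ and for each of its subsums. Write
$$e^{izS_k}=\chi_f(z)e^{izZ_k}+U_k,\qquad U_k:=(e^{iz\varepsilon_k}-\chi_f(z))e^{izZ_k}.$$
The function $e^{-x\operatorname{Im}z}f(x)$ is unimodal and bounded by $C$, whence $|z\chi_f(z)|\le C$. The gradient of $\chi_f(z)\sum_ka_ke^{izZ_k}$ equals $iz\chi_f(z)B^\top(a_ke^{izZ_k})_k$. So this sum has variance at most $Cn$, by the Poincaré inequality.

For $l\ne k$ let $U_k^l$ be $U_k$ with $\varepsilon_l$ replaced by zero. Both $U_k$ and $U_k^l$ integrate to zero in $\varepsilon_k$. Therefore
$$|\mathbb EU_k\overline{U_l}|=\big|\mathbb E(U_k-U_k^l)\overline{(U_l-U_l^k)}\big|\le C|z|^2|b_{kl}||b_{lk}|,$$
by the Cauchy–Schwarz inequality and independence. Summing and using (2), we get $\mathbb E|\sum_ka_kU_k|^2\le Cn(1+|z|^2\beta)$. ∎

**Lemma 4.4.** *For $f\in\mathcal F_*$ and the pilot estimator $g$, the quantity $D:=[\log\chi_g-\log\chi_f]$ satisfies $\mathbb ED^2\le C/n$.*

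**Proof.** The function $\Delta:=\log\chi_g-\log\chi_f$ has a double zero at the origin, so
$$|\Delta(z)|\le D|z|^2/r^2\qquad\text{for }|z|\le r.\tag{5}$$
For such $z$, the $k$th terms of $\Psi_g(z)$ and $\Psi_f(z)$ are $e^a$ and $e^{a'}$, where $|a|,|a'|\le6r^2$ and $a-a'=\Delta(z)+\sum_j\Delta(zb_{kj})$. The last sum is bounded by $\beta_0D$, and
$$|e^a-e^{a'}-(a-a')|\le2(e^{6r^2}-1)D.$$
By the choice of $r$ and of $g$,
$$(1-\beta_0)D/2\le[\Psi_g-\Psi_f]\le2[\hat\Psi-\Psi_f]+1/n.$$
Since $\mathbb E\hat\Psi=\Psi_f$, the claim follows from Cauchy's formula on $|z|=2r$ and Lemma 4.3. ∎

**Proof of Theorem 2.1, upper bound.** We have $\operatorname{Var}(\hat\sigma^2)\le C\sigma_f^4/n$. Outside an event of probability $C/n$, the number $\tilde\sigma$ is thus one of at most three fixed values in $[\sigma_f/2,2\sigma_f]$. The loss is scale invariant and at most $2$, so it suffices to treat $f\in\mathcal F_*$.

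Let $h$ be the inverse Fourier transform of $\chi_\kappa(\cdot/\Omega)(\tilde\chi-\chi_f)$. By Chebyshev's inequality for the tails of $f$,
$$\|\hat f-f\|_1\le2\|f*\kappa_\Omega-f\|_1+C\Omega^{-2}+2\int_{-\Omega}^\Omega|h|+1/n.\tag{6}$$
In both cases of Step 2, $\Omega^{-2}\le C\rho(n,p)$. The first term in (6) is at most $C\Omega^{-2}$ by Lemma 4.1. It remains to bound the integral, and this will not involve $I(f)$.

*The case $\Lambda\le\Lambda_0$.* Take $c_3$ so small that $\Omega\beta\le r/2$. For complex $z$ within distance $r/2$ of $[-\Omega,\Omega]$ we then have $|zb_{kj}|\le r$, so (3) extends analytically to these $z$. By (1), (2) and (5),
$$|N_f(zb_k)^{-1}|\le CM,\qquad|N_g(zb_k)^{-1}-N_f(zb_k)^{-1}|\le CMD,$$
where $M:=\exp(C\Omega^2/s)$ and the constant in the exponent does not depend on $c_3$.

Write $\tilde\chi-\chi_f=E_1+E_2$, where $E_1$ is the error of (3) with $f$ in place of $g$. Then $\mathbb EE_1(z)=0$. After enlarging the constant in $M$, Lemma 4.3 and the last display give
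$$\mathbb E|E_1(z)|^2\le CM^2/n,\qquad|E_2(z)|\le CMD\operatorname{ave}e^{r|S_k|}.$$
The second bound is free of $z$ and has expectation at most $CM/\sqrt n$, by Lemma 4.4 and the Cauchy–Schwarz inequality. Cauchy's formula transfers both bounds to the derivatives on $[-\Omega,\Omega]$. Since $\|h\|_1^2\le\pi\int(1+x^2)|h(x)|^2dx$, Plancherel's theorem yields
$$\mathbb E\|h\|_1\le CM\sqrt{\Omega/n}.$$

Decrease $c_3$ so that $M\le e^{L/8}$, and let $x:=p^5/n^3=n^2/s^5$. If $x\le1$, then $M\le C$ and the bound is at most $Cn^{-2/5}$. If $x>1$, then
$$sL\cdot M\sqrt{\Omega/n}\le Cx^{-1/4}L^{5/4}(e+x)^{1/8}\le C,$$
so the bound is at most $C/(sL)\le C\omega^{-2}$.

*The case $\Lambda>\Lambda_0$.* We shall take $\Lambda_0$ so large that $T\ge1$. Fix $|t|\le sT$. By (2), each $J_k$ has at most $CsT^2$ elements, and each index lies in at most $CsT^2$ of these sets. For small $c_1$,
$$\|y_k\|_\infty\le\tau(1+\alpha|J_k|)\le r/4,\qquad\|y_k\|^2\le\tau^2|J_k|\le Cs.$$
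Since $d_{kj}=tb_{kj}+y_{kj}-y_{kk}b_{kj}$ for $j\ne k$, it follows that
$$\|d_k\|_\infty\le CT,\qquad\|d_k\|^2\le CsT^2,\qquad|d_{kj}|\le r\ \text{ for }j\notin J_k.\tag{7}$$

For $j\in J_k$ we have $r/2<|tb_{kj}|\le CTw_j$. Moreover, $d_{kj}$ is an affine function of $\xi_j$ with slope
$$\tau w_j\Big(1-H_{jj}-\frac{H_{kj}^2}{1-H_{kk}}\Big)\ge\tau w_j(1-2\alpha)\ge cT^{-3}.$$
Thus $d_{kj}$ has a density bounded by $CT^3$. We apply Lemma 4.2(b) to the coordinates in $J_k$ and (1) to the others. With Jensen's inequality this gives
$$\mathbb E_\xi|N_f(d_k)|^2\ge\exp\big(2\mathbb E_\xi\log|N_f(d_k)|\big)\ge\exp(-se^{CT}).$$
The same holds for $g$. The constants so far are independent of $c_2$. For small $c_2$, all denominators in (4) are therefore at least $1/M$, where now $M:=\exp(s\Lambda^{1/4})$.

With $f$ in place of $g$, (4) is unbiased for $\chi_f(t)$. To bound its variance, fix $\xi$. The matrix $(\tau\xi_j1\{j\in J_k\})_{k,j}$ has absolute row and column sums at most $Cs$, hence operator norm at most $Cs$. So the matrix with rows $z_k$ has operator norm at most $C\Omega\le CL$. The Poincaré inequality, followed by Minkowski's inequality in $\xi$, bounds the standard deviation by
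$$CLM/\sqrt n\le CL\exp(L\Lambda^{-3/4}-L/6)\le CLe^{-L/12},$$
provided $\Lambda_0$ is large.

Now we account for the pilot estimator. By Lemma 4.4 we may assume $D\le n^{-1/4}\le e^{-L/12}$, at a cost of $Cn^{-1/2}$ in the risk. Use (5) for $|x|\le r$, and Lemma 4.2(a) with $b=r$ for $r<|x|\le CT$. For small $c_2$ this gives
$$|\chi_g(x)-\chi_f(x)|\le Cx^2\exp(-s\Lambda^{3/4}/48)\qquad\text{for }|x|\le CT.$$
Characteristic functions are bounded by one on $\mathbb R$, so (7) implies
$$|N_g(d_k)-N_f(d_k)|\le CsT^2\exp(-s\Lambda^{3/4}/48).$$
Replacing $f$ by $g$ changes (4) by at most $3M^2$ times this bound. For large $\Lambda_0$ the change is at most $CL^2\exp(-cL^{3/4})$, because $s\Lambda^{3/4}\ge L^{3/4}$.

Altogether, the integral in (6) contributes at most $C\Omega^2L^2\exp(-cL^{3/4})$ to the risk. As $\Omega\le CL$, this is at most $C\Omega^{-2}$. ∎

For the lower bounds we first remove the nuisance parameter. Let $\Pi$ be the orthogonal projection onto $V^\perp$.

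**Lemma 4.5.** *Consider a test between finitely many error distributions that is based on $Y$. Its maximal error probability over these distributions and all $\mu\in V$ is at least the minimax error probability of randomized tests based on $\Pi\varepsilon$.*

**Proof.** Let $\mu$ be independent of $\varepsilon$ and Gaussian on $V$ with covariance $a^2\mathrm{Id}$. The total variation distance between the laws of $(\Pi Y,Y-\Pi Y)$ and $(\Pi\varepsilon,\mu)$ is at most $\mathbb E\min(1,\|\varepsilon\|/a)$. Let $a\to\infty$. ∎

The next lemma provides a log-concave density whose characteristic function decays doubly exponentially, and which leaves room for perturbations.

**Lemma 4.6.** *There are entire functions $f_0$ and $h\not\equiv0$, real and even on $\mathbb R$, and a number $\eta_0>0$ with the following properties.*

*(a) $|h^{(j)}(x)|\le Ce^{-2|x|}$ for $0\le j\le4$.*

*(b) $f_0+v\in\mathcal F_2$ for every smooth $v$ with $\int v=\int xv=0$ and $|v|+|v'|+|v''|\le\eta_0e^{-2|x|}$.*

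*(c) With $M(y):=\exp(C|y|\log(1+|y|))$, for all real $y$ and $j\le2$,*
$$\int|f_0(x+iy)|\,dx\le M(y),\qquad\int|h^{(j)}(x+iy)|\,dx\le CM(y).$$
*These integrands are $O(x^{-2})$, locally uniformly in $y$.*

**Proof.** The logistic density $\ell(x)=(e^x+2+e^{-x})^{-1}$ satisfies $(\log\ell)''=-2\ell$, $\sigma_\ell^2I(\ell)=\pi^2/9$ and $\chi_\ell(t)=\pi t/\sinh(\pi t)$. For $\delta\in(0,1)$ let $m(t):=\exp(\delta-\delta\cosh(t/4))$. Then
$$|m(t)|\le e\cdot\exp\big(-\delta e^{|\operatorname{Re}t|/4}/4\big)\qquad\text{for }|\operatorname{Im}t|\le5/2.\tag{8}$$
Let $h$ and $f_0$ be the inverse Fourier transforms of $m$ and $m\chi_\ell$. Shifting the contour gives (a).

For $x\ge0$, shift the contour in the inversion formula for $f_0-\ell$ to $\operatorname{Im}t=-5/2$. It passes simple poles at $-i$ and $-2i$, so
$$f_0(x)-\ell(x)=a_1e^{-x}+a_2e^{-2x}+E(x).$$
As $\delta\downarrow0$, the residues give $a_1,a_2\to0$, and dominated convergence gives $\sup_{x\ge0}e^{5x/2}|E^{(j)}(x)|\to0$ for $j\le2$. Multiply by $1/\ell$ and use the symmetry of $f_0$. It follows that $q:=(f_0+v)/\ell-1$ satisfies $|q|\le\eta$ and $|q'|+|q''|\le\eta\ell$, where $\eta$ is arbitrarily small if $\delta$ and $\eta_0$ are small. Hence $f_0+v$ is a probability density with mean zero, and
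$$(\log(f_0+v))''\le-2\ell+\frac{q''}{1+q}<0.$$
The product of its variance and Fisher information is close to $\pi^2/9<2$. We fix $\delta$ and $\eta_0$ accordingly, which proves (b).

Let $G$ be $f_0$, $h$ or one of their first two derivatives. Integrate the inversion formula by parts twice, using (8) and Cauchy's estimates. This gives
$$(1+x^2)|G(x+iy)|\le C(1+y^2)\int\exp(|ty|-ce^{|t|/4})\,dt\le CM(y).$$
For $G=f_0$ and $|y|\ge1$, the leading constant can be absorbed into $M(y)$. For $|y|\le1$, Taylor's formula and the inequality $|f_0+iyf_0'|\le f_0+y^2(f_0')^2/(2f_0)$ give $\int|f_0(x+iy)|\,dx\le1+Cy^2$. This proves (c). ∎

**Proof of Theorem 2.1, lower bound.** We use the one-way layout in the theorem. Its group sizes lie between $2$ and $2s$, and residuals from different groups are independent. For the inequalities of Le Cam, Fano and Varshamov–Gilbert see Tsybakov (2009), Chapter 2. Oscillating perturbations are a standard device in deconvolution [Fan (1991)].

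*The case $s\le n^{1/3}$.* Here $L\asymp\log n$ and $\rho(n,p)\asymp\omega^{-2}$. With a large constant $C_1$, put
$$y:=\max\Big\{\frac{\log n}s,\sqrt{\frac{\log n}s}\Big\},\qquad\Omega:=C_1s\log(1+y).$$
Then $\Omega\asymp\omega$, $\ \Omega\ge C_1\sqrt s\log2$ and $sy\log(1+y)\ge\log2\cdot\log n$.

Define
$$v(x):=\eta\,\Omega^{-4}\big(h(x)\sin\Omega x\big)'',\qquad f_\pm:=f_0\pm v.$$
For a small fixed $\eta$, Lemma 4.6 shows that $f_\pm\in\mathcal F_2$. The leading term of $v$ is $-\eta\Omega^{-2}h(x)\sin\Omega x$, so $\|f_+-f_-\|_1\ge c\Omega^{-2}$. We may write
$$v(x)=\Omega^{-2}\big(h_+(x)e^{i\Omega x}+h_-(x)e^{-i\Omega x}\big),$$
where $h_\pm$ are linear combinations of $h,h',h''$ with bounded coefficients.

In a group of size $k$, the residuals are equivalent to the differences $x_j=\varepsilon_j-\varepsilon_k$, $j<k$. With $x_k:=0$, these have the density
$$q_\pm(x)=\int\prod_{j=1}^kf_\pm(x_j+u)\,du.$$
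Expand each factor into its three summands. In $q_+-q_-$ only terms with an odd number of factors $h_\pm$ survive. In each of them the exponentials combine to $e^{i\nu\Omega u}$, with $\nu$ odd and hence nonzero, times a number of modulus one that does not depend on $u$.

Shift the path of $u$ by $iy\operatorname{sign}\nu$, take absolute values and integrate over $x$. After summing over all terms, Lemma 4.6(c) gives
$$\|q_+-q_-\|_1\le4e^{-\Omega y}\big(M(y)(1+C\Omega^{-2})\big)^{2s}\le C\exp\big(-(C_1-C)sy\log(1+y)\big).$$
For large $C_1$ this is at most $1/n$. Summing over the groups, the two laws of $\Pi\varepsilon$ have total variation distance at most $1/2$. Le Cam's inequality and Lemma 4.5 give the lower bound $c\Omega^{-2}$.

*The case $s>n^{1/3}$.* Here $\omega\asymp\sqrt{sL}$. Let $m:=\lceil C_2\min(n^{1/5},\sqrt{sL})\rceil$ with $C_2$ large, so that $m^{-2}\asymp\rho(n,p)$. The function
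$$\zeta(x):=\Big(\frac{\sin\pi x}{\pi x}\Big)^2\cos3\pi x$$
has its spectrum in $\{\pi\le|t|\le5\pi\}$, and $\sum_{j\in\mathbb Z}|\zeta(x-j)|\le1$. For $\theta\in\{0,1\}^m$ and a small $\eta>0$ put
$$h_\theta(x):=\eta m^{-2}\sum_{1\le|j|\le m}\theta_{|j|}\zeta(mx-j),\qquad a_\theta:=h_\theta-\int h_\theta\phi,\qquad f_\theta:=(1+a_\theta)\phi.$$
Then $h_\theta$ is even, $|h_\theta|\le\eta m^{-2}$ and $\int h_\theta^2\le2\eta^2m^{-4}$. Bernstein's inequality gives $|h_\theta'|\le C\eta/m$ and $|h_\theta''|\le C\eta$. Thus $f_\theta\in\mathcal F_2$ for small $\eta$.

We have $h_\theta(j/m)=\eta m^{-2}\theta_j$, and $|\int h_\theta\phi|\le C\eta m^{-2}e^{-m^2}$ by Plancherel's theorem. Together with the bound on $h_\theta'$, this gives $\|f_\theta-f_{\theta'}\|_1\ge c\eta m^{-2}$ whenever $\theta$ and $\theta'$ differ in at least $m/8$ places. There is a family of at least $2^{m/8}$ vectors with this pairwise separation. By Fano's inequality and Lemma 4.5, it suffices to bound by $C\eta^2m$ the Kullback–Leibler divergence of the law of $\Pi\varepsilon$ under $f_\theta$ from its law under $\phi$.

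Put $\delta:=\int a_\theta^2\phi\le\eta^2m^{-4}$. If $m\ge n^{1/5}$, the divergence is at most $n\delta\le\eta^2m$.

Otherwise $m^2\ge sL$. In a group of size $k$, the likelihood ratio of the residuals is the conditional expectation, under $\phi$ and given the residuals, of
$$\prod_{j=1}^k(1+a_\theta(\varepsilon_j))=1+\sum_{j=1}^ka_\theta(\varepsilon_j)+E,\qquad\mathbb EE^2=(1+\delta)^k-1-k\delta\le(k\delta)^2.$$
The conditional expectation of $a_\theta(\varepsilon_j)$ is the convolution of $a_\theta$ with $\mathcal N(0,1/k)$, evaluated at $\varepsilon_j-\bar\varepsilon$. It has mean zero, and by Plancherel's theorem its variance is at most $2\eta^2m^{-4}e^{-\pi^2m^2/k}$. Two residuals have correlation $-1/(k-1)$. By Hermite expansion, functions of them have correlation at most $1/(k-1)$ in modulus.

So the chi-squared divergence for one group is at most $C\eta^2(sm^{-4}e^{-m^2/s}+s^2m^{-8})$. The total Kullback–Leibler divergence is therefore at most
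$$C\eta^2\big(nm^{-4}e^{-m^2/s}+nsm^{-8}\big)\le C\eta^2\big(m\,ns^{-5/2}e^{-L}+ns^{-3}\big)\le C\eta^2m.\qquad∎$$

**Proof of Theorem 2.5.** We may assume that $T$ is large. Lemma 4.2(a) with $b=r$ gives $|\chi_f-\chi_g|\le C\exp(-e^{T/2}/4)$ for $|t|\le rT/(2\pi)$. For $|t|\le r$ the Schwarz lemma gives the bound $|t|\exp(-e^T)/r$. By Fourier inversion, the distribution functions of $f*\phi$ and $g*\phi$ thus differ by at most $Ce^{-cT^2}$.

Let $\pi_0$ be the smallest of the four probabilities that $f$ and $g$ assign to $(-\infty,-T)$ and $(T,\infty)$. Define $a$ by $e^{-aT}=\max(\pi_0,e^{-T^2})$, so that $c\le a\le T$. Let $F$ and $G$ be the distribution functions of $f$ and $g$. By symmetry we may assume $F(-T)=\pi_0$. Then
$$\tfrac12G(-2T)\le\int_{-\infty}^{-2T}g*\phi\le F(-T)+e^{-T^2/2}+Ce^{-cT^2}\le Ce^{-caT}.$$
Both $\log F$ and $\log G$ are concave and at least $-1$ at zero. Hence there is $c_4>0$ with $F(-x),G(-x)\le e^{-2c_4ax}$ for all $x\ge2T$.

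Let $b:=\max(r,c_4a)$. It follows that $|\chi_f|+|\chi_g|\le e^{CT^2}$ on the strip $-r<\operatorname{Im}z<b$. A second application of Lemma 4.2(a) gives
$$|\chi_f(t)-\chi_g(t)|\le\exp(CT^2-cT^{-2}e^{T/2})\le e^{-T}\qquad\text{for }|t|\le\Omega:=bT/(2\pi).$$
Using Fourier inversion on $[-T,T]$ and Chebyshev's inequality outside, we obtain $\|(f-g)*\kappa_\Omega\|_1\le CT^{-2}$.

It remains to bound $\|f*\kappa_\Omega-f\|_1$; the argument for $g$ is the same. If $a=T$, then $\Omega\ge cT^2$, and Lemma 4.1 gives the bound $C/\Omega\le CT^{-2}$.

If $a<T$, all four tail probabilities are at least $e^{-aT}$. Monotonicity of the hazard rates gives $f(\pm T)\ge ce^{-aT}$. Since $\log f$ is concave and at most $C$, we get $|(\log f)'|\le Ca$ on $[-T/2,T/2]$. For $|u|\le T/8$, splitting the integral at $|x|=T/4$ now yields
$$\Gamma_f(u)\le Ca^2u^2+CT^{-2}.$$
For larger $|u|$ this bound is trivial. By Lemma 4.1, the smoothing error is at most $Ca^2\Omega^{-2}+CT^{-2}\le CT^{-2}$. ∎

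**Proof of Theorem 2.4.** The lower bound holds because $\mathcal F_2\subset\mathcal F$. For $f\in\mathcal F_*$ with arbitrary Fisher information, Lemma 4.1 bounds the first term in (6) by $C/\Omega$. This gives the upper bound $C\rho(n,p)^{1/2}$.

For the other bound we use the pilot estimator itself, with the same rescaling. For large $n$, Lemma 4.4 shows that $[\chi_g-\chi_f]\le n^{-1/5}$ with probability at least $1-Cn^{-1/2}$. Apply Theorem 2.5 with $T=\log(\frac15\log n)$. ∎

The last two proofs use the following part of Theorem 2.7 in [DSS]. If $Q$ is nondegenerate with finite mean and $P$ has the density $e^\psi=f(\cdot|Q)$, then
$$\int(y-x)^+\,(P-Q)(dx)\le0\quad\text{for all }y,\tag{9}$$
with equality at every knot of $\psi$. A knot is a point $y$ with $\psi(y)>(\psi(y-u)+\psi(y+u))/2$ for all $u>0$.

**Proof of Theorem 3.1.** Log-concave densities converging to $\phi$ in $L^1$ converge uniformly [Cule and Samworth (2010)]. So there is $c_0>0$ with the following property. If $\|\hat f_{\rm ML}-\phi\|_1\le c_0$, then all modes of $\hat f_{\rm ML}$ lie in $[-1/8,1/8]$, and $\log\hat f_{\rm ML}$ has knots $x_1\in(-3,-2)$ and $x_2\in(2,3)$. Suppose that this is the case.

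Let $\Delta$ be the tent function with support $[x_1,x_2]$ and peak $\Delta(0)=1$. It has Lipschitz constant at most $1/2$, and $\int\Delta\phi\le\int(1-|x|/3)^+\phi(x)\,dx<3/4$. Let $\hat Q$ be the empirical distribution of the fitted residuals. Since $\hat f_{\rm ML}=f(\cdot|\hat Q)$, (9) gives $\int\Delta\hat f_{\rm ML}\ge\int\Delta\,d\hat Q$.

The first $p-1$ residuals are unconstrained, so they are modes of $\hat f_{\rm ML}$. The others equal $\varepsilon_j-a$ with a common $a$. Put $\delta:=(p-1)/n$, and let $D_1$ be the $L^1$ Wasserstein distance between $\mathcal N(0,1)$ and the empirical distribution of $\varepsilon_p,\dots,\varepsilon_n$. The residuals sum to zero, whence $(1-\delta)|a|\le D_1+\delta/8$. Consequently,
$$\int\Delta\,d\hat Q\ge\tfrac78\delta+(1-\delta)\int\Delta\phi-D_1,$$
so $\|\hat f_{\rm ML}-\phi\|_1\ge\delta/8-D_1$.

In all cases, then, $\|\hat f_{\rm ML}-\phi\|_1\ge\min(c_0,1/8)\delta-D_1$. Writing $D_1$ as the $L^1$ distance between distribution functions shows that $\mathbb ED_1\le Cn^{-1/2}$. ∎

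**Proof of Theorem 3.2.** Let $g_0$ be an even, strictly positive probability density in the Schwartz class with spectrum in $[-1,1]$. To obtain one, square a real even Schwartz function with spectrum in $[-1/2,1/2]$, convolve with $\phi$ and normalize. Let $x_0$ be the largest mode of the log-concave approximation of $g_0$, which is a knot. For $\Omega>m$ let $Q_\pm$ have the densities
$$g_\pm(x):=g_0(x)\big(1\pm\cos\Omega(x-x_0)\big).$$
These have total mass one and mean zero.

Expand the density of the differences within a group, as in the proof of Theorem 2.1. Each term that depends on the sign is a multiple of the Fourier transform of a product of at most $m$ translates of $g_0$, evaluated at an odd multiple of $\Omega$. All these terms vanish, so the residuals have the same law under $Q_+$ and $Q_-$.

Suppose that $f(\cdot|Q_+)=f(\cdot|Q_-)$. This density then also maximizes the expected log-likelihood under $(Q_++Q_-)/2$, which has density $g_0$. So $x_0$ is one of its knots, and equality in (9) forces $\int(x_0-x)^+(g_+-g_-)(x)\,dx=0$. But two integrations by parts show that this integral equals
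$$2\int_0^\infty u\,g_0(x_0-u)\cos\Omega u\,du=-2g_0(x_0)\Omega^{-2}+o(\Omega^{-2}),$$
which is nonzero for large $\Omega$.

The final assertion follows from Lemma 4.5, applied to one-way layouts along a subsequence on which $\lceil n/p_n\rceil\le m$. ∎
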